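# Sharp Scaling Laws for In-Context Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately optimal transport maps can be learned in context. A learner sees $N$ unlabeled pretraining tasks, with $n$ samples each, from a task distribution of intrinsic dimension $k$. It must then output the Brenier map of a new task from a prompt of $s\le n$ unpaired samples. For regular $\alpha$-Hölder maps on a smooth convex domain in $\mathbb R^d$, with $d\ge3$ and non-integer $\alpha>1$, we prove that the minimax squared error is
$$\min\Big\{s^{-\frac{2\alpha}{2\alpha-2+d}},\ \ \frac1s+N^{-\frac2k}+(Nn)^{-\frac{2\alpha}{2\alpha-2+d+k\alpha}}\Big\}$$
up to a factor $\log^2s$. Attention models attain both branches. The second is attained by a model pretrained on the semi-dual loss. The first is attained, without logarithms and on every regular task, by looping one softmax layer of fixed width. In particular, a linear combination of $\lceil\alpha\rceil$ Sinkhorn maps is minimax optimal at arbitrarily high smoothness on a domain with boundary. The proof constructs the boundary layer of entropic transport to every order that the smoothness allows.

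**Keywords:** Optimal Transport; In-Context Learning; Minimax Rates; Transformer.

## 1 Introduction

Optimal transport (OT) maps are a basic tool for comparing and transforming distributions, but estimating them takes many samples. For an $\alpha$-Hölder map on $\mathbb R^d$ with $d\ge3$, the best possible squared error from $s$ samples is $s^{-\gamma}$ [2, 3], where
$$\gamma=\frac{2\alpha}{2\alpha-2+d}.$$
In-context learning suggests a way around this curse of dimensionality. One pretrains a model on many related transport problems, and it then solves a new one from a short prompt.

Cole, Wang, Chen, Lu and Lai [1] formulated this as operator learning on probability measures. They asked how the accuracy scales with the prompt size, the number of tasks and the intrinsic dimension of the task family. For centered Gaussians with commuting covariances, they bound the error in the map. For a general task manifold, they bound the generalization gap of a penalized loss. The latter bound decays no faster than $s^{-1/d}$, does not control the error in the map, and has no matching lower bound.

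This leaves two questions. How much pretraining is necessary and sufficient to remove the curse of dimensionality? And can attention recover general nonlinear transport maps at the optimal rate? We answer both for smooth transport problems.

**Summary of main results.**

- We find the minimax error in the transport map as a function of $(N,n,s)$, up to logarithms (Theorem 1). The lower bound holds for all algorithms.
- Pretraining gives no gain in rate if $N\lesssim s^{k\gamma/2}$. Up to logarithms, it gives the parametric rate $1/s$ exactly when $N\gtrsim s^{k/2}$ and $Nn\gtrsim s^{k/2+1/\gamma}$. The ambient dimension then affects only the total number of pretraining samples required.
- One softmax layer of width $d+\lceil\alpha\rceil+2$, looped and followed by a cross-attention readout, attains $s^{-\gamma}$ on every regular task (Theorem 2).

### 1.1 Related work

**Statistical optimal transport.** Hütter and Rigollet [2] found the rate $s^{-\gamma}$, up to logarithms, with a semi-dual wavelet estimator. Manole et al. [3] attained it with plug-in estimators. We use the semi-dual loss, the stability argument and the bump perturbations of this line of work.

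For the Sinkhorn estimator, Pooladian and Niles-Weed [4] proved the rate $s^{-(\bar\alpha+1)/(2(d'+\bar\alpha+1))}\log s$, where $\bar\alpha=\min(\alpha,3)$ and $d'=2\lceil d/2\rceil$. Kato and Wang [5] recently obtained $s^{-2/d}$ for $d>4$, which is the optimal rate at $\alpha=1$. Theorem 2 improves on both exponents for every $\alpha>1$.

**Small regularization.** Comparing the entropic plan with an explicit approximate plan goes back to Pal [6] and to [4]. Richardson extrapolation of the entropic cost is due to Chizat et al. [7]. Higher-order bias correction for self-transport is studied in [8]. For quadratic regularization, González-Sanz and Nutz [9] describe the first correction to the potentials by a half-space profile and a Neumann problem. Our expansion has the same two ingredients at every order.

**In-context learning.** Amortized transport was proposed in [10]. Daneshmand [11] showed that softmax layers can run a dual iteration for discrete entropic OT, with an error bound exponential in the inverse regularization. Our looped layer runs that iteration. We add a polynomial depth bound, the readout and the statistical analysis. Minimax results for other in-context problems include regression [12], generation [13], and conditional density estimation with a shared basis [14]. In our problem the samples are unpaired and the task family is nonlinear.

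### 1.2 Notation

Fix integers $d\ge3$ and $k\ge1$ and a non-integer $\alpha>1$. Put $\beta=\alpha-1$ and $m=\lceil\alpha\rceil$. Fix a bounded open convex set $\Omega\subset\mathbb R^d$ that contains $0$ and has $C^\infty$ boundary. Fix a constant $\Lambda$, sufficiently large in terms of $d,\alpha,\Omega$. Constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on these data.

We write $\|\cdot\|$ for the $L^2(\Omega)$ norm, $\psi^*$ for the convex conjugate of $\psi$, and $Pf=\int f\,dP$.

### 1.3 Organization

Section 2 defines the problem and the two models, and Section 3 states the results. Section 4 proves the scaling law. Section 5 derives Theorem 2 from two propositions, which are proved in Appendices A and B. Section 6 concludes.

## 2 Problem setup

### 2.1 Tasks and risk

A task is a pair $\tau=(\rho_0,\rho_1)$ of probability measures. We use the metric $W(\tau,\tau')=W_2(\rho_0,\rho_0')+W_2(\rho_1,\rho_1')$.

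**Assumption 1 (Regular tasks).**

1. The measure $\rho_0$ has a density $p$ on $\Omega$ with $\|\log p\|_{C^\beta(\Omega)}\le\Lambda$.
2. We have $\rho_1=T_\#\rho_0$ with $T=\nabla\varphi$, where $\varphi:\mathbb R^d\to\mathbb R$ satisfies
$$\varphi(0)=0,\qquad|\nabla\varphi(0)|\le\Lambda,\qquad\Lambda^{-1}I\preceq\nabla^2\varphi\preceq\Lambda I,\qquad\|\nabla^2\varphi\|_{C^\beta(\mathbb R^d)}\le\Lambda.$$

By Brenier's theorem, $T=T_\tau$ is the OT map. The support of $\rho_1$ is unknown and need not be convex.

**Assumption 2 (Intrinsic dimension).** The task distribution $\mu$ is concentrated on a set $\mathcal M$ of regular tasks, and
$$\mu\{\tau':W(\tau,\tau')\le r\}\ge r^k/\Lambda\qquad\text{for all }\tau\in\mathcal M,\ 0<r\le1.$$

For suitable $\Lambda$, this covers the uniform distribution on a compact $k$-dimensional manifold of regular tasks. That is the type of task distribution considered in [1].

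The learner does not know $\mu$. For each of $N\ge1$ independent tasks from $\mu$, it observes $n$ samples from each marginal. For a new task $\tau\sim\mu$ it then observes a prompt $X_1,\dots,X_s\sim\rho_0$ and $Y_1,\dots,Y_s\sim\rho_1$. All samples are independent given the tasks. We assume $n\ge s\ge2$, which holds whenever each training task includes a prompt, as in [1]. The minimax risk is
$$\mathfrak R(N,n,s)=\inf_{\widehat T}\ \sup_\mu\ \mathbb E\|\widehat T-T_\tau\|^2_{L^2(\rho_0)}.$$
The infimum is over all measurable functions of the data, and the supremum is over Assumption 2. The norms of $L^2(\rho_0)$ and $L^2(\Omega)$ are equivalent.

### 2.2 A pretrained attention model

For a large constant $C_1$, put
$$\varepsilon^2=\frac1s+\Big(\frac{C_1\log s}N\Big)^{2/k}+(Nn)^{-\frac{2\alpha}{2\alpha-2+d+k\alpha}},\qquad\delta=\varepsilon^{1/\alpha},\qquad K=\lceil\Lambda(2/\varepsilon)^k\rceil.\tag{1}$$
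Let $V$ be the trigonometric polynomials of degree at most $1/\delta$ on a fixed cube containing $2\Omega$. Let $\mathcal V$ be the potentials that agree on $\Omega$ with an element of $V$ and satisfy the bounds of Assumption 1(2), with a large enough constant in place of $\Lambda$.

The semi-dual loss of training task $i$ is
$$\widehat S_i(\psi)=\frac1n\sum_{l=1}^n\big[\psi(X^i_l)+\psi^*(Y^i_l)\big].$$
Let $\widehat S$ be the same average over the prompt. Pretraining selects
$$(\psi_1,\dots,\psi_K)\in\operatorname*{arg\,min}_{\mathcal V^K}\ \sum_{i=1}^N\min_{c\le K}\widehat S_i(\psi_c).\tag{2}$$
The prediction is
$$\mathcal G_{\rm pre}(x)=\sum_{c=1}^Kw_c\nabla\psi_c(x),\qquad w_c\propto e^{-s\widehat S(\psi_c)},\quad\sum_cw_c=1.$$
This is a learned pointwise feature map, a sum over the prompt, and softmax attention over $K$ slots. If $\varepsilon$ exceeds a small constant $\varepsilon_0$, we set $\mathcal G_{\rm pre}=0$.

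### 2.3 A looped transformer

Put $h=s^{-1/(2\alpha-2+d)}$ and $\ell=h^{2\alpha/(2\alpha+1)}$. Each token $X_i$ carries scalar registers $a_i^1,\dots,a_i^m$, and each token $Y_l$ carries $b_l^1,\dots,b_l^m$. All registers start at zero. There is also one null token.

Source tokens attend to the target tokens and the null token. Target tokens attend to the source tokens and the null token. In head $j\le m$, the score between $X_i$ and $Y_l$ is
$$S^j_{il}=a^j_i+b^j_l+\langle X_i,Y_l\rangle/(jh)^2,$$
and the null token has score zero. The values are $-\frac12$ on data tokens and $\frac12$ on the null token. With a residual connection, the layer performs the simultaneous updates
$$a^j_i\leftarrow a^j_i-\frac12\,\frac{\sum_le^{S^j_{il}}-1}{\sum_le^{S^j_{il}}+1},\qquad b^j_l\leftarrow b^j_l-\frac12\,\frac{\sum_ie^{S^j_{il}}-1}{\sum_ie^{S^j_{il}}+1}.\tag{3}$$
Two indicator coordinates, one for data tokens and one for the null token, make the scores bilinear and the values linear. So (3) is a standard masked softmax layer of width $d+m+2$.

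After $L$ loops, head $j$ of the readout computes
$$\widehat T_j(x)=\frac{\sum_lY_l\exp\big(b^j_l+\langle x,Y_l\rangle/(jh)^2\big)}{\sum_l\exp\big(b^j_l+\langle x,Y_l\rangle/(jh)^2\big)}.$$
The output is
$$\mathcal G_{\rm loop}(x)=\sum_{j=1}^m(-1)^{j-1}\binom mj\widehat T_j(x^{(j)}),\qquad x^{(j)}=\begin{cases}x,&x\in(1-\ell)\Omega,\\(1-j\ell)x,&\text{otherwise.}\end{cases}\tag{4}$$
The query embedding $x\mapsto(x^{(j)})_j$ is the only nonlinear operation besides softmax.

## 3 Main results

### 3.1 The scaling law

**Theorem 1 (Minimax rate of in-context transport).** *Let $n\ge s\ge2$, $N\ge1$, and*
$$r_*=\min\Big\{s^{-\gamma},\ \frac1s+N^{-2/k}+(Nn)^{-\frac{2\alpha}{2\alpha-2+d+k\alpha}}\Big\}.$$
*Then $r_*\lesssim\mathfrak R(N,n,s)\lesssim r_*\log^2s$. The upper bound is attained by $\mathcal G_{\rm loop}$ on the first branch and by $\mathcal G_{\rm pre}$ on the second. More precisely, under Assumption 2,*
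$$\mathbb E\|\mathcal G_{\rm pre}-T_\tau\|^2\lesssim\frac{\log s}s+\Big(\frac{\log s}N\Big)^{2/k}+(Nn)^{-\frac{2\alpha}{2\alpha-2+d+k\alpha}}.\tag{5}$$

The three terms in (5) are the costs of identifying the new task, covering the task family, and learning the maps along it. The last depends only on the product $Nn$. Thus samples from nearby tasks can be pooled, although the learner is never told which tasks are close. With $n=s$ and enough tasks, the error is $O(s^{-1}\log s)$, even though a single task of that length can only be solved to accuracy $s^{-\gamma}$.

The last exponent equals $1/(k/2+1/\gamma)$. This gives the thresholds stated in the introduction.

### 3.2 Optimality of the looped transformer

**Theorem 2 (Softmax attention is minimax optimal).** *For every regular task and every $L\ge h^{-4\alpha-4}$,*
$$\mathbb E\|\mathcal G_{\rm loop}-T\|^2\lesssim s^{-\frac{2\alpha}{2\alpha-2+d}}.$$
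*The same bound holds if $\widehat T_j$ in (4) is the exact empirical entropic map with regularization $(jh)^2$.*

The rate is optimal by Theorem 1 with $N=1$. To reach squared error of order $r=h^{2\alpha}$, the model uses $r^{-2-2/\alpha}$ loops. This exponent does not depend on $d$.

**Remark (Scope).** Our hypotheses differ from those of [1], which allows unbounded supports and assumes a Lipschitz class of operators. Our lower bound uses Lipschitz task manifolds, so extra smoothness in the task parameter could improve the terms involving $N$. The weights in Theorem 2 are explicit, and (2) is a global minimization. We make no claim about gradient training. For integer $\alpha\ge2$, the upper bounds apply with any slightly smaller exponent.

## 4 Proof of the scaling law

### 4.1 Upper bound

For a task with map $T$, write $Y_l=T(Z_l)$, so that the $Z_l$ are i.i.d. from $\rho_0$. Let $P$ and $Q$ be the empirical measures of the $X_l$ and the $Z_l$. Two-sided Hessian bounds on a potential $\psi$ give
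$$\psi(x)+\psi^*(y)-\langle x,y\rangle\asymp|y-\nabla\psi(x)|^2.\tag{6}$$
Let $G_\psi(z)$ be the left side at $(x,y)=(z,T(z))$. Then
$$\widehat S(\psi)=(P-Q)\psi+QG_\psi+\text{a term independent of }\psi.\tag{7}$$

**Lemma 1.** *(a) Regular tasks satisfy $\|T_\tau-T_{\tau'}\|\lesssim W(\tau,\tau')$.*

*(b) If $\varepsilon\le\varepsilon_0$, every regular task admits $\psi\in\mathcal V$ with $\|\nabla\psi-T\|\lesssim\varepsilon$.*

*Proof.* (a) Take $\psi=\varphi_\tau$ in (6). Among couplings of $(\rho_0',\rho_1')$, the one induced by $T_{\tau'}$ minimizes the integral of the left side. Glue optimal couplings into a vector $(X',X,T_\tau X,Y')$ with marginals $\rho_0',\rho_0,\rho_1,\rho_1'$. The competitor $(X',Y')$ satisfies $\mathbb E|Y'-T_\tau X'|^2\lesssim W(\tau,\tau')^2$.

(b) Let $\chi$ be a smooth cutoff supported in the cube and equal to one on $\Omega$. A smooth Fourier truncation $v\in V$ of $\chi\varphi$ is bounded in $C^{\alpha+1}$ and satisfies $\|v-\chi\varphi\|_{C^j}\lesssim\delta^{\alpha+1-j}$ for $j\le2$. Take $\psi=\varphi+\chi(v-\chi\varphi)$ and subtract its value at zero. ∎

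We may assume $\varepsilon\le\varepsilon_0$, since otherwise (5) is trivial. Take the Voronoi partition of a maximal $\varepsilon$-separated subset of $\mathcal M$. By Assumption 2 it has at most $K$ parts, each of diameter at most $2\varepsilon$ and of mass $\gtrsim\varepsilon^k$. Note that $\log K\lesssim\log s$.

**Lemma 2 (Error on the training tasks).** *Let $\widehat\psi_i$ attain the inner minimum in (2) for task $i$, and let $\Xi=\sum_i\|\nabla\widehat\psi_i-T_i\|^2$. Then $\mathbb E\,\Xi/N\lesssim\varepsilon^2+s^{-1}\log s$.*

*Proof.* Condition on the tasks. Let $\psi_i^\circ\in\mathcal V$ approximate the center of the part containing task $i$. By Lemma 1, $\|\nabla\psi^\circ_i-T_i\|\lesssim\varepsilon$. Let $f_i=\psi_i^\circ-\widehat\psi_i$, shifted to have Lebesgue mean zero on $\Omega$, and put $\|f\|_*^2=\sum_i\|\nabla f_i\|^2$. The $f_i$ are uniformly bounded on $\Omega$. By (2) and (7),
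$$\sum_iQ_iG_{i,\widehat\psi_i}\le\sum_iQ_iG_{i,\psi^\circ_i}+\sum_i(P_i-Q_i)f_i.\tag{8}$$
Put $R^2=(K\delta^{2-d}+N\log s)/n$. We show that, with probability $1-O(1/s)$,
$$\sum_i(P_i-Q_i)f_i\lesssim R\|f\|_*+R^2,\tag{9}$$
$$\Xi\lesssim\sum_iQ_i|\nabla\widehat\psi_i-T_i|^2+N\varepsilon^2+R^2.\tag{10}$$

*Proof of (9).* Fix one of the $K^N$ assignments of tasks to slots. Let $(e_j)$ be a basis of the mean-zero part of $V|_\Omega$ with orthonormal gradients. The nonzero Neumann eigenvalues of $\Omega$ satisfy $\lambda_j\gtrsim j^{2/d}$, so the min-max principle gives
$$\sum_j\|e_j\|^2\le\sum_{j\le\dim V}\lambda_j^{-1}\lesssim\delta^{2-d}.$$
For each nonempty cluster $\mathcal I$ of the assignment, consider the vectors $(|\mathcal I|^{-1/2}\mathbf 1_{i\in\mathcal I}\,e_j)_i$. They are orthonormal for $\|\cdot\|_*$. Together with one more deterministic unit vector, which accounts for $(\psi_i^\circ)_i$, they span a space containing $f$.

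The process in (9) has variance $\lesssim\|e_j\|^2/n$ at the listed vectors. By Poincaré's inequality, it has variance $\lesssim1/n$ at every unit vector. By Cauchy–Schwarz, its expected supremum over the ball of radius $R$ in this space is $\lesssim R(K\delta^{2-d}/n)^{1/2}\le R^2$.

We use Talagrand's inequality in the form of [15]. Let $Z$ be a supremum of sums of independent centered terms, each bounded by $b$, with total variance at most $v$. Then $Z\lesssim\mathbb EZ+\sqrt{vx}+bx$ with probability at least $1-e^{-x}$. Apply this to the part of the ball where $\max_i\|f_i\|_\infty\le C$, with $b\asymp1/n$, $v\asymp R^2/n$ and $x=N\log K+\log s$. The supremum is then $\lesssim R^2$ for all assignments at once. Rescaling $f$ when $\|f\|_*>R$ gives (9).

*Proof of (10).* Let $D_i=|\nabla\widehat\psi_i-T_i|$, and let $r\in[\varepsilon,C]$ be dyadic. A ball of $C^\alpha(\Omega)$ has a sup-norm $r$-net of log-cardinality $O(r^{-d/\alpha})$. Replace the $K$ learned gradients by net elements, obtaining $D_i'$ with $|D_i'-D_i|\le r$. Apply the multiplicative Chernoff bound to the number of samples with $D_i'>2r$, and take a union bound over net elements, assignments and $r$. This gives
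$$\sum_i\rho_0^i(D_i>3r)\le2\sum_iQ_i(D_i>r)+C\,\frac{Kr^{-d/\alpha}+N\log s}n.$$
Multiply by $r^2$ and sum over $r$. Since $\sum_rr^{2-d/\alpha}\lesssim\sum_rr^{(2-d)/\alpha}\lesssim\delta^{2-d}$, we obtain (10).

Now combine (6) and (8)–(10). We have $\|f\|_*^2\lesssim\Xi+N\varepsilon^2$, and the first sum on the right of (8) has expectation $O(N\varepsilon^2)$. On the exceptional event, $\Xi\lesssim N$. Hence $\mathbb E\,\Xi\lesssim N\varepsilon^2+R^2$. Finally, (1) gives $K\delta^{2-d}/(Nn)\lesssim\varepsilon^2$, and $n\ge s$. ∎

*Proof of (5).* Since $N\varepsilon^k\ge C_1\log s$, with probability $1-O(1/s)$ every part receives at least half its expected number of training tasks. By Lemma 1, the function $\tau\mapsto\min_c\|\nabla\psi_c-T_\tau\|$ varies by $O(\varepsilon)$ on each part. Therefore
$$\mathbb E\min_c\|\nabla\psi_c-T_\tau\|^2\lesssim\varepsilon^2+\mathbb E\,\Xi/N.\tag{11}$$

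Condition on the training data and the new task, and put $\Delta_c=\rho_0G_{\psi_c}\asymp\|\nabla\psi_c-T\|^2$. By (7) and Poincaré's inequality, $\widehat S(\psi_c)-\widehat S(\varphi)$ is an average of $s$ bounded i.i.d. terms with mean $\Delta_c$ and variance $O(\Delta_c)$. By Bernstein's inequality, with probability $1-O(1/s)$,
$$|\widehat S(\psi_c)-\widehat S(\varphi)-\Delta_c|\le\tfrac12\Delta_c+Cs^{-1}\log s\qquad\text{for all }c.$$
The softmax weights satisfy $\sum_cw_c\widehat S(\psi_c)\le\min_c\widehat S(\psi_c)+s^{-1}\log K$. Hence $\sum_cw_c\Delta_c\le3\min_c\Delta_c+Cs^{-1}\log s$. Jensen's inequality, (11) and Lemma 2 give (5). ∎

Together with Theorem 2, this proves the upper bound in Theorem 1.

### 4.2 Lower bound

In this subsection $\varepsilon$ is a free parameter with $1/\varepsilon\in\mathbb N$, and $\delta=\varepsilon^{1/\alpha}$. Split $[0,1]^k$ into cubes $B$ of side $\varepsilon$. Give each a tent function $\lambda_B$ of height one, supported in $B$, with Lipschitz constant $O(1/\varepsilon)$.

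Inside $\Omega$, choose nonzero smooth functions with pairwise disjoint compact supports. These are fixed functions $\zeta_1,\dots,\zeta_k$ and $\asymp\delta^{-d}$ bumps $\xi_j(x)=\delta^{\alpha+1}\xi((x-x_j)/\delta)$. For $t\in[0,1]^k$ and bits $\omega_{Bj}\in\{0,1\}$, let
$$\varphi_{t,\omega}(x)=\frac{|x|^2}2+c_0\sum_{i\le k}t_i\zeta_i(x)+c_0\sum_{B,j}\omega_{Bj}\lambda_B(t)\xi_j(x),$$
normalized to vanish at zero. Take $\rho_1$ uniform on $\Omega$, and let $\rho_0$ have density $\det\nabla^2\varphi_{t,\omega}/|\Omega|$. For small $c_0$ this is a regular task $\tau_{t,\omega}$.

Since $|\nabla\xi_j|\lesssim\varepsilon$, the transport maps and their inverses are $O(c_0)$-Lipschitz in $t$ for the sup norm. Thus $W(\tau_{t,\omega},\tau_{t',\omega})\le|t-t'|_\infty$. For uniform $t$, the law $\mu_\omega$ of $\tau_{t,\omega}$ therefore satisfies Assumption 2.

Draw $\omega$ uniformly, and reveal the parameters $t$ of all $N+1$ tasks to the learner. Let $B$ contain the parameter $t$ of the new task, and let $N_B$ count the training parameters in $B$. With probability bounded below, $\lambda_B(t)\ge\frac12$ and $N_B\le2N\varepsilon^k$. Condition on such parameters.

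Flipping $\omega_{Bj}$ changes the source density of each task in $B$ by $O(\delta^{\alpha-1})$ on a set of volume $O(\delta^d)$. It changes nothing else. The Kullback–Leibler divergence between the two laws of the data is therefore
$$O\big((s+nN_B)\,\delta^{2\alpha-2+d}\big).$$
The flip changes the new map by $\asymp\delta^{2\alpha+d}$ in squared norm, on a set disjoint from those of the other bits. If the divergences are bounded, Assouad's lemma [16] shows that the risk is $\gtrsim\delta^{2\alpha}=\varepsilon^2$.

The divergences are bounded if $\varepsilon^2\le s^{-\gamma}$ and one of the following holds:

- $2N\varepsilon^k<1$, which forces $N_B=0$;
- $Nn\,\varepsilon^k\delta^{2\alpha-2+d}\le1$.

Taking the largest admissible $\varepsilon$ gives
$$\mathfrak R\gtrsim\min\Big\{s^{-\gamma},\ N^{-2/k}+(Nn)^{-\frac{2\alpha}{2\alpha-2+d+k\alpha}}\Big\}.$$

Finally, take $\omega=0$, so that the training data are independent of the new task. Pair each $t$ having $t_1\le\frac12$ with the parameter obtained by adding $1/(2\sqrt s)$ to $t_1$. The two prompt laws have bounded divergence, and the two maps have squared distance $\asymp1/s$. The two-point bound, integrated over $t$, gives $\mathfrak R\gtrsim1/s$. Since $1/s\le s^{-\gamma}$, we conclude that $\mathfrak R\gtrsim r_*$. ∎

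## 5 Proof for the looped transformer

The output is bounded, so we may assume that $s$ is large. After pulling the target back by $T$, both marginals equal $\rho_0$. Up to functions of one variable, the cost becomes the Bregman divergence
$$D(x,z)=\varphi(x)+\varphi^*(Tz)-\langle x,Tz\rangle\asymp|x-z|^2.$$
Put $\Omega_h=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge h^{1-1/(4\alpha+2)}\}$. In the next two propositions $h$ is a free bandwidth.

**Proposition 1 (Approximate entropic potentials).** *For all small $h$ there are functions $f,g$ on $\Omega$, bounded uniformly in $h$, with the following properties. Let*
$$\kappa(x,z)=h^{-d}e^{f(x)+g(z)-D(x,z)/h^2},\qquad M_1(x)=\int_\Omega\kappa\,dz,\qquad M_2(z)=\int_\Omega\kappa\,dx,$$
*and let $\bar T_h(x)=M_1(x)^{-1}\int_\Omega T(z)\kappa(x,z)\,dz$. Then:*

1. *$|M_1-p|+|M_2-p|\lesssim h^\beta$ on $\Omega$.*
2. *$\big|\int_\Omega\chi\,(M_1-M_2)\big|\lesssim h^\alpha\int_\Omega|\nabla\chi|$ for every Lipschitz $\chi$.*
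3. *$\bar T_h=T+\sum_{1\le r<\alpha}h^rB_r+O(h^\alpha)$ on $\Omega_h$, where the $B_r$ do not depend on $h$ and $\|B_r\|_{C^{\alpha-r}(\Omega)}\lesssim1$.*

**Proposition 2 (Statistical error).** *Let $h\asymp s^{-1/(2\alpha-2+d)}$. Let $b\in\mathbb R^s$ depend on the prompt, and define probability vectors $w_x(l)\propto\exp(b_l+\langle x,Y_l\rangle/h^2)$. Suppose that*
$$\max_l|b_l|\lesssim h^{-2},\qquad\max_l\Big|\sum_iw_{X_i}(l)-1\Big|\lesssim h^{2\alpha}.\tag{12}$$
*Then $\widehat T(x)=\sum_lw_x(l)Y_l$ satisfies $\mathbb E\int_{\Omega_h}|\widehat T-\bar T_h|^2\lesssim h^{2\alpha}$.*

**Lemma 3 (Depth).** *After $L\ge h^{-4\alpha-4}$ loops of (3), each vector $b^j$ satisfies (12) with bandwidth $jh$. So do the exact entropic potentials, suitably normalized.*

*Proof.* Fix $j$ and work in the variables $(a,-b)$. Then (3) is the map $\frac12(I+\Phi)$, where $\Phi$ is the same update without the factor $\frac12$. We have $(e^u-1)/(e^u+1)=\tanh(u/2)$, whose derivative lies in $[0,\frac12]$. So $\Phi$ preserves the coordinatewise order. It also commutes with adding a constant to all coordinates. Hence it is nonexpansive in the sup norm.

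By Sinkhorn's theorem, $\Phi$ has a fixed point, at which all row and column sums of $(e^{S_{il}})$ equal one. These equations show that $a$ and $b$ have oscillation $O(h^{-2})$. Normalizing $a_1=0$, the fixed point has norm $O(h^{-2}+\log s)=O(h^{-2})$. The ball around it that just contains the origin is invariant under $\Phi$.

Cominetti, Soto and Vaisman [17] prove the following. For a nonexpansive self-map $\Phi$ of a convex set of diameter $R$ in a normed space, the $L$-th iterate $u_L$ of $\frac12(I+\Phi)$ satisfies $\|u_L-\Phi u_L\|\le2R/\sqrt{\pi L}$. Here this bound is $O(h^{-2}L^{-1/2})=O(h^{2\alpha})$. Thus all row and column sums are $1+O(h^{2\alpha})$. Normalizing the rows gives (12). ∎

*Proof of Theorem 2.* Every point $x^{(j)}$ lies in $(1-\ell)\Omega$, which is contained in $\Omega_{jh}$ for small $h$. The map $x\mapsto x^{(j)}$ is at most two-to-one and has Jacobian close to one. By Lemma 3 and Proposition 2, replacing $\widehat T_j$ by $\bar T_{jh}$ in (4) costs $O(h^{2\alpha})$ in mean square.

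Every polynomial $\pi$ of degree less than $m$ satisfies $\sum_{j=1}^m(-1)^{j-1}\binom mj\pi(j)=\pi(0)$. On $(1-\ell)\Omega$, Proposition 1(3) therefore leaves a bias of $O(h^\alpha)$.

On the remaining shell, expand $T((1-j\ell)x)$ and $(jh)^rB_r((1-j\ell)x)$ by Taylor's formula at $x$. Their sum is a polynomial in $j$ of degree less than $m$ with constant term $T(x)$, plus $O(\ell^\alpha)$. The shell has volume $O(\ell)$, so it contributes $O(\ell^{2\alpha+1})=O(h^{2\alpha})$. ∎

## 6 Conclusion

For smooth transport problems, a low-dimensional task family moves the curse of dimensionality from the prompt to the total amount of pretraining data. Theorem 1 gives the amount required, up to logarithms. When there are too few tasks for pretraining to help, one looped softmax layer is already optimal. Three questions remain open: the rate when the training tasks are shorter than the prompt, the gain from smoother task manifolds, and whether (2) can be replaced by a polynomial-time procedure with the same rate.

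## Appendix A. Proof of Proposition 1

### A.1 The half-line problem

Let $\mathsf g$ be the standard Gaussian density on $\mathbb R$. Let $\mathcal S$ be the Fréchet space of smooth functions on $[0,\infty)$ that decay faster than every power, together with all their derivatives. In convolutions, functions are extended by zero.

**Lemma 4.** *There is $U>0$ with $\log U\in\mathcal S$ such that the kernel $\mathsf K(t,t')=U(t)\mathsf g(t-t')U(t')$ satisfies $\int_0^\infty\mathsf K(t,t')\,dt'=1$ for all $t\ge0$. For $a\in\mathcal S$, the equation $(I+\mathsf K)v=a$ has a unique solution in $\mathcal S$. So does $(I-\mathsf K)v=a$, provided $\int_0^\infty a=0$. Both solutions depend continuously on $a$.*

*Proof.* On $[0,R]$ with $R\ge1$, the equation $U\cdot(\mathsf g*U)=1$ has a positive continuous solution, because its kernel is continuous, symmetric, positive and positive semidefinite [18]. Integrating over a unit interval $I$ gives $\mathsf g(1)(\int_IU)^2\le1$. This yields, in turn, $\mathsf g*U\le C$, $U\ge c$, $\mathsf g*U\ge c$ and $U\le C$, uniformly in $R$. The function $u=U-1$ satisfies
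$$u/U+\mathsf g*u=1-\mathsf g*\mathbf 1_{[0,R]}\qquad\text{on }[0,R].\tag{13}$$
The right side is bounded in $L^2[0,R]$ uniformly in $R$, and convolution with $\mathsf g$ is positive semidefinite. So $\|u\|_2\le C$. The functions $U$ are uniformly Lipschitz, and a subsequential limit solves (13) with $R=\infty$ and $u\in L^2$.

Multiply this limiting equation by $\zeta^2u$, where $\zeta=e^{\theta\min(t,R')}$, and integrate. Conjugation by $\zeta$ changes the convolution operator by at most $\int\mathsf g(r)(e^{\theta|r|}-1)\,dr$ in operator norm. For small $\theta>0$ this gives $\|\zeta u\|_2\le C$, uniformly in $R'$. Hence $e^{\theta t}u\in L^2$, and
$$1/U-1=\mathsf g*u-(1-\mathsf g*\mathbf 1_{[0,\infty)})\in\mathcal S.$$

The operator $\mathsf K$ is bounded and positive semidefinite on $L^2$, so $(I+\mathsf K)v=a$ has an $L^2$ solution. For $I-\mathsf K$, use the energy $\mathcal E(v)=\frac12\iint\mathsf K(t,t')(v(t)-v(t'))^2$. Comparing consecutive unit intervals gives
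$$\Big\|v-\int_0^1v\Big\|^2_{L^2[j,j+1]}\lesssim(1+j)\,\mathcal E(v).$$
If $\int a=0$, then $v\mapsto\int av$ is bounded on the energy space modulo constants. The Riesz theorem gives a solution of finite energy, whose local $L^2$ norms grow at most polynomially.

In either case, $\tilde a=v\pm\mathsf g*v$ decays rapidly at both ends of $\mathbb R$ and restricts to an element of $\mathcal S$. This is because $\mathsf K(t,t')-\mathsf g(t-t')$ and its derivatives decay rapidly on the quadrant. Taking Fourier transforms gives, respectively,
$$\widehat{\mathsf g*v}=\frac{\hat{\mathsf g}}{1+\hat{\mathsf g}}\,\hat{\tilde a},\qquad\widehat{(\mathsf g*v)''}=\frac{-\xi^2\hat{\mathsf g}}{1-\hat{\mathsf g}}\,\hat{\tilde a},\qquad\hat{\mathsf g}(\xi)=e^{-\xi^2/2}.$$
Both multipliers are Schwartz functions. So $v\in\mathcal S$ in the first case, and $v$ is an affine function plus an element of $\mathcal S$ in the second. Finite energy excludes a nonzero slope, and we subtract the constant. Uniqueness follows from the two quadratic forms, and continuity from the closed graph theorem. ∎

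The function $\mathsf b(t)=\int_0^\infty(t-t')\mathsf K(t,t')\,dt'$ lies in $\mathcal S$. By antisymmetry,
$$\int_0^\infty\mathsf b=\lim_{R\to\infty}\iint_{t<R<t'}(t-t')\mathsf K(t,t')=-\int_0^\infty r^2\mathsf g(r)\,dr=-\frac12.\tag{14}$$

### A.2 The ansatz and its expansion

Extend $\log p$ to $C^\beta(\mathbb R^d)$, and put $H=\nabla^2\varphi$ and $A=pH^{-1}$. Let $t=\operatorname{dist}(x,\partial\Omega)/h$. Near the boundary write $x=y+ht\,\nu(y)$, where $y\in\partial\Omega$ and $\nu$ is the inward unit normal. Put $\varsigma(y)^2=\nu^\top H(y)^{-1}\nu$.

Let $\mathcal S^a$ be the $\mathcal S$-valued $C^a$ functions on $\partial\Omega$. We call its elements $F(y,t)$ *profiles*. We regard them as functions on $\Omega$ after multiplying by a fixed cutoff that equals one near $\partial\Omega$. For $a\le\beta$, the space $\mathcal S^a$ is preserved by the solution operators of Lemma 4 and by the rescalings $t\mapsto\varsigma(y)^{\pm1}t$.

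We seek
$$f=\sum_{0\le r<\beta}h^r(\sigma_r+u_r+F_r),\qquad g=\sum_{0\le r<\beta}h^r(\sigma_r-u_r+G_r),$$
with $\sigma_r,u_r\in C^{\beta-r}(\mathbb R^d)$ and $F_r,G_r\in\mathcal S^{\beta-r}$. We start from
$$e^{2\sigma_0}=(2\pi)^{-d/2}p\sqrt{\det H},\qquad F_0=G_0=\log U(t/\varsigma).$$
Terms not yet chosen are zero.

Let $\kappa^\circ$ be the kernel on $\mathbb R^d\times\mathbb R^d$ obtained by omitting the profiles, and let $M_1^\circ,M_2^\circ$ be its marginals. Define its flux by
$$J(x)=h^d\int_0^1\!\!\int_{\mathbb R^d}w\,\kappa^\circ\big(x+(1-\theta)hw,\ x-\theta hw\big)\,dw\,d\theta.$$
Writing $\chi(x)-\chi(z)$ as an integral along a segment shows that $M_1^\circ-M_2^\circ=-h\operatorname{div}J$ in distributions. Both $J$ and its divergence are continuous. So for Lipschitz $\chi$,
$$\int_\Omega\chi\,(M_1^\circ-M_2^\circ)=h\int_\Omega\nabla\chi\cdot J+h\int_{\partial\Omega}\chi\,J\cdot\nu.\tag{15}$$

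**Lemma 5.** *For any such ansatz and $i=1,2$,*
$$M_i^\circ=\sum_{r<\beta}h^rM_{i,r}+O(h^\beta),\qquad J=\sum_{r<\beta}h^rJ_r+O(h^\beta)\qquad\text{on }\mathbb R^d,$$
$$M_i-M_i^\circ=\sum_{r<\beta}h^rE_{i,r}(y,t)+O\big(h^\beta(1+t)^{-2}\big)\qquad\text{on }\Omega.$$
*The coefficients do not depend on $h$, and $M_{i,r},J_r\in C^{\beta-r}$ and $E_{i,r}\in\mathcal S^{\beta-r}$.*

*Proof.* A $C^a$ function evaluated at distance $h|v|$ from a base point has a Taylor expansion in $h$. Its $j$-th coefficient is $C^{a-j}$ in the base point, and the remainder is $O(|hv|^a)$. Apply this to each term of the ansatz and to
$$\frac{D(x,z)}{h^2}=\int_0^1(1-\theta)\,w^\top H(z+\theta hw)\,w\,d\theta,\qquad w=\frac{x-z}h.$$
For $|w|\le h^{-c}$ with $c$ small, the exponent of $\kappa^\circ$ is $2\sigma_0-\frac12w^\top Hw+o(1)$. Expanding the exponential gives a Gaussian times polynomials in $w$. The coefficient of order $r$ is $C^{\beta-r}$ in the base point, and the remainder is $h^\beta$ times a rapidly decaying function of $w$. The region $|w|>h^{-c}$ contributes $O(h^j)$ for every $j$. This proves the first line.

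For the second line take $i=1$, the other case being symmetric. In boundary normal coordinates write $x=(y,ht)$ and $z=(y+hv,ht')$. The integrand of $M_1-M_1^\circ$ is that of $M_1^\circ$ multiplied by
$$\mathbf 1_{t'>0}\exp\Big(\sum_rh^r\big[F_r(y,t)+G_r(y+hv,t')\big]\Big)-1.$$
Expand this factor in $h$ with $t,t'$ fixed. For $t'\le0$ it equals $-1$. For $t'>0$ its coefficients and remainder decay rapidly in $\min(t,t')$ and grow at most polynomially in $v$.

Expand the other factor and the Jacobian about $(y,0)$ as before, on the region $t+|t'|+|v|\le h^{-c}$. Because of the Gaussian factor in $(v,t-t')$, the product, its coefficients and its remainder all decay rapidly in $t+|t'|+|v|$. The complementary region and the cutoff contribute $O(h^j)$ for every $j$. Integrating in $(v,t')$ proves the claim. ∎

At leading order the integrand is $p$ times the density of $w\sim\mathcal N(0,H^{-1})$. Near the boundary it is also multiplied by $U(t/\varsigma)U(t'/\varsigma)$, and $\nu\cdot w=t-t'$. Integrating out the tangential variables leaves $p\,\mathsf K(t/\varsigma,t'/\varsigma)\,dt'/\varsigma$. Hence
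$$M_{1,0}=M_{2,0}=p,\qquad J_0=0,\qquad E_{1,0}=E_{2,0}=0.$$

### A.3 Choosing the coefficients

By induction on $1\le r<\beta$ we arrange that
$$\operatorname{div}J_r=0\ \text{ in }\Omega,\qquad M_{1,r}=0,\qquad E_{1,r}=E_{2,r}=0.\tag{16}$$
At stage $r$ we choose $u=u_{r-1}$, then $\sigma_r$, then $F_r$ and $G_r$. These choices multiply the kernel by
$$1+h^r\big(\nabla u\cdot w+2\sigma_r+F_r(y,t)+G_r(y,t')\big)+o(h^r).$$
So they leave the lower orders unchanged and act linearly on order $r$.

**I: The flux.** Define
$$\Gamma=J_r\cdot\nu+\int_0^\infty(E_{1,r}-E_{2,r})\,dt\in C^{\beta-r}(\partial\Omega).$$
We always have $\int_\Omega(M_1-M_2)=0$. Apply (15) with $\chi=1$, Lemma 5 and the induction hypothesis. All terms of order below $h^{r+1}$ vanish, and the term of order $h^{r+1}$ gives $\int_{\partial\Omega}\Gamma=0$.

This is the compatibility condition for the conormal problem
$$\operatorname{div}(A\nabla u+J_r)=0\ \text{ in }\Omega,\qquad(A\nabla u+J_r)\cdot\nu=\Gamma\ \text{ on }\partial\Omega.$$
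Its coefficients and data are in $C^{\beta-r}$, and $\beta-r$ is positive and non-integer. By Schauder theory for divergence-form equations [19], it has a weak solution $u\in C^{\beta-r+1}(\overline\Omega)$ with bounded norm. Extend $u$ to $\mathbb R^d$.

Adding $u$ replaces $J_r$ by $J_r+A\nabla u$, which is divergence free in $\Omega$. Under $\mathcal N(0,H^{-1})$ we have $\mathbb E[w\mid\nu\cdot w]=(\nu\cdot w)H^{-1}\nu/\varsigma^2$. So $E_{1,r}$ changes by $(A\nabla u\cdot\nu)\,\varsigma^{-1}\mathsf b(t/\varsigma)$, and $E_{2,r}$ changes by the negative of this. By (14), $\int(E_{1,r}-E_{2,r})\,dt$ changes by $-A\nabla u\cdot\nu$. The boundary condition says exactly that its new value is zero.

**II: The interior density.** Adding $\sigma_r$ changes both $M_{i,r}$ by $2p\sigma_r$. It does not change $J_r$, by oddness in $w$. It does not change $E_{i,r}$, because $\mathsf K1=1$. Take $\sigma_r=-M_{1,r}/(2p)$.

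**III: The boundary layer.** In the variable $t/\varsigma$, adding $F_r$ and $G_r$ changes $E_{1,r}$ by $p(F_r+\mathsf KG_r)$ and $E_{2,r}$ by $p(\mathsf KF_r+G_r)$. We must therefore solve
$$p\,(I\pm\mathsf K)(F_r\pm G_r)=-(E_{1,r}\pm E_{2,r}).$$
By Step I and Lemma 4, there is a solution in $\mathcal S^{\beta-r}$. This proves (16).

### A.4 Conclusion of the proof

Test $M_1^\circ-M_2^\circ=-h\operatorname{div}J$ against $C_c^\infty(\Omega)$ and compare powers of $h$. By (16), $M_{2,r}=M_{1,r}$ in $\Omega$ for all $r<\beta$. Lemma 5 now gives part (1).

Each divergence-free field $J_r$ contributes zero to the right side of (15). Hence
$$\Big|\int_\Omega\chi(M_1-M_2)\Big|\lesssim h^\alpha\int_\Omega|\nabla\chi|+h^\alpha\int_{\partial\Omega}|\chi|+h^\beta\int_\Omega\frac{|\chi|}{(1+t)^2}\lesssim h^\alpha\|\chi\|_{W^{1,1}(\Omega)}.$$
The last step uses the trace inequality on the hypersurfaces parallel to $\partial\Omega$. Subtracting the mean of $\chi$ and applying Poincaré's inequality gives part (2).

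On $\Omega_h$, the profiles and the restriction to $z\in\Omega$ contribute $O(h^j)$ for every $j$. Write $T(x-hw)-T(x)=-h\int_0^1H(x-\theta hw)w\,d\theta$. As in Lemma 5, its integral against $\kappa^\circ$ is $h$ times an expansion with $r$-th coefficient in $C^{\beta-r}$ and remainder $O(h^\beta)$. Dividing by $M_1=p+O(h^\beta)$ gives part (3). ∎

## Appendix B. Proof of Proposition 2

Write $\rho=\rho_0$ and $\eta=h^\beta\asymp(sh^d)^{-1/2}$. As in Section 4, $P$ and $Q$ are the empirical measures of the $X_i$ and of $Z_l=T^{-1}(Y_l)$. Let $q(x,z)=\kappa(x,z)/(p(x)p(z))$.

We correct $q$ first to a coupling of $(\rho,\rho)$ and then to a coupling of $(P,Q)$. The size of these corrections controls the attention weights.

### B.1 Correcting marginals

The domain $\Omega$ is a bi-Lipschitz image of the unit cube. We call the images of the dyadic cubes of side $\asymp h$ *cells*. They have diameter $O(h)$ and $\rho$-mass $\asymp h^d$. Two cells are *adjacent* if their distance is at most $h$. This graph has bounded degree, and $q\asymp h^{-d}$ on $a\times a'$ when the cells $a,a'$ are equal or adjacent. A *flow* is an antisymmetric function $F$ on adjacent pairs, and $\operatorname{div}F(a)=\sum_{a'}F_{aa'}$.

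Let $\pi_1,\pi_2$ be measures that give every cell mass $\asymp h^d$. Given functions $r$ and $c$, put $R_a=\int_ar\,d\pi_1$ and $C_a=\int_ac\,d\pi_2$. Suppose that $\operatorname{div}F=R-C$. For $x\in a$ and $z\in a'$ define
$$\Delta(x,z)=\begin{cases}\dfrac{r(x)}{\pi_2(a)}+\dfrac{c(z)}{\pi_1(a)}-\dfrac{R_a+C_a}{2\pi_1(a)\pi_2(a)},&a'=a,\\[3mm]\dfrac{F_{aa'}}{2\pi_1(a)\pi_2(a')},&a'\text{ adjacent to }a,\end{cases}\tag{17}$$
and $\Delta=0$ otherwise. Direct integration gives $\int\Delta\,d\pi_2=r$ and $\int\Delta\,d\pi_1=c$. Moreover,
$$|\Delta|/q\lesssim\|r\|_\infty+\|c\|_\infty+h^{-d}\|F\|_\infty,\tag{18}$$
$$\iint\frac{\Delta^2}q\,d\pi_1d\pi_2\lesssim\pi_1(r^2)+\pi_2(c^2)+h^{-d}\sum_{a,a'}F_{aa'}^2.\tag{19}$$

**The population correction.** Take $\pi_1=\pi_2=\rho$, $r=1-M_1/p$ and $c=1-M_2/p$. Let $S$ be a union of cells, with $|\partial S|$ edges leaving it. Apply Proposition 1(2) to $\chi=(1-\operatorname{dist}(\cdot,S)/h)_+$, and use Proposition 1(1) on the cells adjacent to $S$. This gives
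$$\Big|\int_S(M_1-M_2)\Big|\lesssim\eta h^d|\partial S|.$$
By the max-flow min-cut theorem, there is a flow with divergence $R-C$ and $\|F\|_\infty\lesssim\eta h^d$. So $q_1=q+\Delta$ is the density of a coupling of $(\rho,\rho)$, and $|q_1/q-1|\lesssim\eta$.

**The empirical correction.** Write $\xi=O_*(u)$ if $(\mathbb E|\xi|^j)^{1/j}\le C_ju$ for every $j$. Suppose that $|v|\le1$ and that $v$ is supported on a set of $\rho$-mass $O(u)$, where $u\ge1/s$. Rosenthal's inequality gives
$$(P-\rho)v=O_*(\sqrt{u/s}),\qquad(Q-\rho)v=O_*(\sqrt{u/s}).\tag{20}$$

Now take $\pi_1=P$, $\pi_2=Q$, $r(x)=1-Qq_1(x,\cdot)$ and $c(z)=1-Pq_1(\cdot,z)$. Sum (20) over cells, using the Gaussian decay of $q_1$ and the independence of the two samples. This gives $r(X_i),c(Z_l)=O_*(\eta)$.

For any two cells put $N_{aa'}=\iint_{a\times a'}q_1\,d(P\otimes Q-\rho\otimes\rho)$. Since $q_1$ has exact marginals,
$$R_a-C_a=\big(P(a)-Q(a)\big)-\sum_{a'}(N_{aa'}-N_{a'a}).\tag{21}$$
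We realize each of the two terms as the divergence of a flow whose entries are $O_*(\eta h^d)$.

For the second term, apply (20) to one sample at a time. This gives
$$N_{aa'}=O_*\big(\eta h^de^{-c\operatorname{dist}(a,a')^2/h^2}\big).$$
Route each $N_{aa'}$ along a shortest path, whose length is $O(1+\operatorname{dist}(a,a')/h)$. A given edge lies on $O(j^{2d})$ of the paths of length $j$. The total flow through it is therefore $O_*(\eta h^d)$.

For the first term we use the dyadic decomposition familiar from optimal matching [20]. Write the vector $(P(a)-Q(a))_a$ as the sum of the differences of its averages over successive dyadic levels. On a dyadic cube of side $u$, the corresponding difference has mean zero. By (20), its supremum there is $O_*((h/u)^d\sqrt{u^d/s})$.

A mean-zero vector on a discrete cube of side $j$ is the divergence of a flow bounded by $Cj$ times its supremum. To see this, subtract line averages and take partial sums, one coordinate at a time. Summing over dyadic $u\gtrsim h$ and using $d\ge3$, we obtain entries
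$$O_*\Big(\sum_uh^{d-1}u^{1-d/2}s^{-1/2}\Big)=O_*(\eta h^d).$$

Let $F$ be the resulting flow for (21). Let $\mathcal A$ be the event that both of the following hold:

- every cell has $P$-mass and $Q$-mass within a factor two of its $\rho$-mass;
- all of $|r(X_i)|$, $|c(Z_l)|$ and $h^{-d}|F_{aa'}|$ are below a small constant.

These are $O(s)$ conditions, and $\eta$ is a negative power of $s$. Markov's inequality with a high moment gives $\mathbb P(\mathcal A^c)\lesssim1/s$. On $\mathcal A$, formulas (17)–(19) yield a nonnegative coupling density $q_2=q_1+\Delta$ of $(P,Q)$ with
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\iint\frac{(q_2-q)^2}q\,dP\,dQ\Big]\lesssim\eta^2.\tag{22}$$

### B.2 The attention weights at the sample points

Work on $\mathcal A$. Define probability vectors $v_x(l)\propto q(x,Z_l)$. Then $w_x(l)\propto v_x(l)e^{\omega_l}$, where
$$\omega_l=b_l+\varphi^*(Y_l)/h^2-g(Z_l)+\log p(Z_l)=O(h^{-2}).$$
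Let $\mathcal K(x)=\mathrm{KL}(w_x\,|\,v_x)=w_x\cdot\omega-\log(v_x\cdot e^\omega)$.

The vectors $\pi^i(l)=q_2(X_i,Z_l)/s$ are the rows of a doubly stochastic matrix. By the Gibbs variational inequality, $\mathrm{KL}(\pi^i\,|\,v_{X_i})\ge\pi^i\cdot\omega-\log(v_{X_i}\cdot e^\omega)$. Subtracting and averaging over $i$ gives
$$P\mathcal K\le\frac1s\sum_i\mathrm{KL}(\pi^i\,|\,v_{X_i})+\frac1s\sum_l\omega_l\Big(\sum_iw_{X_i}(l)-1\Big).$$
By (12), the last term is $O(h^{2\alpha-2})=O(\eta^2)$.

Let $\Psi(u)=u\log u-u+1$, so that $0\le\Psi(u)\le(u-1)^2$. The inequality $\log u\le u-1$ gives $\mathrm{KL}(\pi^i\,|\,v_{X_i})\le\int q\,\Psi(q_2/q)\,dQ$ at $x=X_i$. So (22) implies
$$\mathbb E[\mathbf 1_{\mathcal A}\,P\mathcal K]\lesssim\eta^2.\tag{23}$$

On $\mathcal A$, for every $x\in\Omega$,
$$v_x(l)\asymp(sh^d)^{-1}e^{-D(x,Z_l)/h^2},\qquad\sum_lv_x(l)e^{c|Y_l-T(x)|^2/h^2}\le C.\tag{24}$$
Put $\widetilde T(x)=\sum_lv_x(l)Y_l$. By (24), $|\widetilde T-T|\lesssim h$, and $Y_l-\widetilde T(x)$ is sub-Gaussian under $v_x$ with variance proxy $O(h^2)$. The Gibbs inequality applied to linear functions of $Y_l$ gives
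$$|\widehat T(x)-\widetilde T(x)|^2\lesssim h^2\mathcal K(x).\tag{25}$$

### B.3 Passing to a new query

Fix $x\in\Omega_h$, and let $C_0h$ bound the diameters of the cells. Let $(e_j)$ be a fixed finite $\frac14$-net of the unit sphere. Each ball $B(x+8C_0he_j,C_0h)$ contains a cell. Choose in it a sample point $x_j\in\{X_i\}$ that minimizes $\mathcal K$. Then
$$\mathcal K_*(x):=\sum_j\mathcal K(x_j)\lesssim h^{-d}\int_{B(x,9C_0h)}\mathcal K\,dP.\tag{26}$$
For every unit vector $e$, some $j$ satisfies $\langle x_j-x,e\rangle\ge\frac12|x_j-x|>0$. In particular, $x=\sum_j\lambda_jx_j$ for some convex weights $\lambda_j$. We claim that
$$|\widehat T(x)-\widetilde T(x)|^2\lesssim h^2\mathcal K_*(x).\tag{27}$$
Let $c_1$ be a small constant, chosen in Case 2.

*Case 1: $\mathcal K_*(x)\ge c_1$.* The map $\widehat T$ is the gradient of a convex function, so $\langle\widehat T(x_j)-\widehat T(x),x_j-x\rangle\ge0$. Take $e$ in the direction of $\widehat T(x)-T(x)$. For the corresponding $j$, (25) gives
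$$|\widehat T(x)-T(x)|\le2|\widehat T(x_j)-T(x)|\lesssim h+h\sqrt{\mathcal K(x_j)}.$$
This implies (27).

*Case 2: $\mathcal K_*(x)<c_1$.* For every $z$,
$$\sum_j\lambda_jD(x_j,z)-D(x,z)=\sum_j\lambda_j\varphi(x_j)-\varphi(x)=O(h^2).$$
By (24), $v_x\lesssim\prod_jv_{x_j}^{\lambda_j}\le\sum_jv_{x_j}$ entrywise. Let $\bar v$ be uniform on the indices $l$ for which $Z_l$ lies in the cell of $x$. Then $v_x\ge c\bar v$ and $v_{x_j}\ge c\bar v$.

Shift $\omega$ by a constant so that $\bar v\cdot e^\omega=1$, and put $n_y=v_y\cdot e^\omega$. Then $n_x\ge c$. By Jensen's inequality,
$$c\,\Psi(1/n_{x_j})\le v_{x_j}\cdot\Psi(e^\omega/n_{x_j})=\mathcal K(x_j).$$
For small $c_1$ this forces $n_{x_j}\in[\frac12,2]$, and hence $\Psi(n_{x_j})\lesssim\mathcal K(x_j)$. Now use the identity $v_y\cdot\Psi(e^\omega)=n_y\mathcal K(y)+\Psi(n_y)$ at $y=x$ and at $y=x_j$:
$$\mathcal K(x)\lesssim v_x\cdot\Psi(e^\omega)\lesssim\sum_jv_{x_j}\cdot\Psi(e^\omega)\lesssim\mathcal K_*(x).$$
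With (25), this proves (27).

Integrating (27) and using (26) and (23), we obtain
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\int_{\Omega_h}|\widehat T-\widetilde T|^2\Big]\lesssim h^2\eta^2=h^{2\alpha}.$$

It remains to compare $\widetilde T$ with $\bar T_h$. We have
$$\widetilde T(x)-\bar T_h(x)=\frac{\int(T(z)-\bar T_h(x))\,q(x,z)\,dQ(z)}{\int q(x,z)\,dQ(z)}.$$
The numerator is centered and has variance $O(h^2/(sh^d))=O(h^{2\alpha})$. The denominator is bounded below on $\mathcal A$. On $\mathcal A^c$ all the maps are bounded, and $\mathbb P(\mathcal A^c)\lesssim1/s\lesssim h^{2\alpha}$. This proves Proposition 2. ∎
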